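# The Long Way to a Strict Equilibrium: Exponential Burn-in of CongestEXP in Symmetric Affine Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

CongestEXP (Dong et al., 2023) is an exponential weights algorithm for congestion games in which each of $n$ players selects $k$ out of $F$ facilities. Under full information, it converges almost exponentially fast once it is near a strict Nash equilibrium. We ask how long it takes to get there from its prescribed uniform start, and show that this burn-in can be exponential in $n$. Our games have $F=8$ and $k=4$, any four facilities form an action, and all rewards are affine and nonincreasing. Every pure equilibrium is strict with margin $\epsilon$, where $\epsilon$ may be inverse polynomial in $n$, and best responses find one in $O(n^2)$ steps. Yet for every learning rate $\beta t^{-\alpha}$ with $0<\beta\le1$ and $0\le\alpha\le1$, with high probability CongestEXP stays far from all pure equilibria for $\epsilon^{-\Omega(n)}$ rounds. The obstacle is created by the algorithm itself. It divides identical players into two classes, gives one class too many congested facilities, and can then return them only one player at a time.

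## 1 Introduction

In a congestion game, players choose sets of facilities, and a facility pays less as more players use it. Its most stable outcomes are the strict Nash equilibria, at which every deviation loses reward. A basic problem is how quickly decentralized learners reach one.

Dong et al. (2023) study this problem for CongestEXP, which keeps one weight per facility. For games in which any $k$ facilities form an action, they give a full-information convergence bound of $2kF\exp(-M-\epsilon\sum_{j\le t}\eta_j)$. Here $\epsilon$ is the margin of a strict equilibrium and $\eta_j$ is the learning rate. The bound requires the initial policy to lie in a neighborhood $U_M$ of the equilibrium, whereas the algorithm starts from the uniform policy. How many rounds separate that start from $U_M$?

There are good reasons to expect a polynomial answer. Best responses converge in polynomially many steps in these games. Known lower bounds for exponential weights use payoff tables that lead distinguishable players along a prescribed path. Here the players have the same actions, the same rewards and the same start, so the game cannot assign them roles.

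In this paper, we show that the answer is nevertheless exponential, already with eight facilities and affine rewards. With high probability, a constant fraction of the players is far from its equilibrium action in each of the first $\epsilon^{-n/30}$ rounds, whichever pure equilibrium is considered. Hence no bound on the burn-in is polynomial in $n$ and $1/\epsilon$, even with arbitrary dependence on $k$ and $F$. The same holds deterministically when players observe expected rewards and the uniform start is slightly perturbed. Under full information CongestEXP coincides with Hedge, so these are also lower bounds for Hedge.

## 2 Related works

**Learning in congestion games.** Kleinberg et al. (2009) showed that multiplicative weights with small steps approaches weakly stable equilibria, which are pure in almost all congestion games. Fast local rates near strict equilibria were proved by Cohen et al. (2016), Giannou et al. (2021) and Dong et al. (2023). Other algorithms reach approximate mixed equilibria in polynomial time (Cui et al., 2022; Panageas et al., 2023b). For symmetric games, Michou et al. (2026) note that independent updates need not preserve symmetry. They add a consensus penalty and obtain polynomial convergence to the symmetric mixed equilibrium. We follow an unmodified algorithm through the loss of symmetry.

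**Lower bounds in potential games.** The closest results are the exponential lower bounds of Panageas et al. (2023a) for fictitious play and of Anagnostides et al. (2026) for follow-the-regularized-leader. They rest on the idea that each phase of play builds up a score deficit which the next phase must repay. We use this idea too. Related effects of long memory appear in Wu et al. (2022) and Cai et al. (2024). The two lower bounds concern approximate equilibria of specially built potential games. Ours concerns pure equilibria, and holds in symmetric affine congestion games with a fixed number of facilities and no constraint on actions beyond their size. We know of no earlier superpolynomial lower bound for Hedge in tie-free games of this class.

**Market entry and mean-based learning.** A single congested facility with an outside option is a market entry game. Duffy and Hopkins (2005) showed that learning in such games sorts the players into permanent entrants and non-entrants. Our Lemma 5.4 bounds how fast such a sorting can be revised. It needs only that clearly inferior scores are not played, which is the mean-based property of Braverman et al. (2018).

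## 3 Problem Formulation

### 3.1 Congestion game

There are $n$ players and $F$ facilities. Every player's action set consists of all $k$-subsets of the facilities. The *load* of a facility is the number of players using it. At load $x$, facility $f$ pays $r^f(x)\in[0,1]$ to each user. A player receives the sum of the payments of her facilities.

### 3.2 Nash equilibrium

A joint action $a^*=(a_1^*,\dots,a_n^*)$ is a *pure Nash equilibrium* if no player gains by changing her action. It is *strict* if every change loses reward.

**Definition 3.1 (Gap).** The game has *gap* $\epsilon$ if $|r^f(x)-r^{f'}(x')|\ge\epsilon$ for all $f\ne f'$ and all loads $x,x'$.

At a pure equilibrium of such a game, each facility a player uses pays her at least $\epsilon$ more than any unused facility would. Thus every pure equilibrium is strict with margin at least $\epsilon$.

**Fact 3.1 (Rosenthal, 1973; Ackermann et al., 2008).** Best-response dynamics reach a pure Nash equilibrium after at most $n^2Fk$ steps.

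### 3.3 Online congestion game

In round $t$, the players independently draw actions $a_i^t\sim\omega_i^t$. We use the two full-information models of Dong et al. (2023). Under *realized feedback*, player $i$ observes what each facility would pay her against the sampled actions of the others:
$$\tilde y_i^t(f)=r^f\Big(1+\sum_{j\ne i}\mathbb I\{f\in a_j^t\}\Big).$$
This is their stochastic model with no additional reward noise. Under *expected feedback*, she observes the mean of this quantity over $a_{-i}^t\sim\omega_{-i}^t$.

**Definition 3.2 (Burn-in).** The *burn-in* is the first round $t$ in which some pure equilibrium $a^*$ has $\omega_i^t(a_i^*)>1/2$ for all $i$. A joint policy $\omega$ is *far from pure equilibrium* if, for every pure equilibrium $a^*$, at least $n/40$ players have $\omega_i(a_i^*)\le1/2$.

The neighborhood $U_M$ cannot be entered before the burn-in.

## 4 Algorithm

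**Algorithm 1: CongestEXP with full information (Dong et al., 2023)**

1. Input: learning rates $\eta_t\in(0,1]$ and initial scores $Y_i^1(f)$. The *uniform start* is $Y^1=0$.
2. In round $t$, player $i$ draws $a_i^t$ from $\omega_i^t(a)\propto\exp\big(\sum_{f\in a}Y_i^t(f)\big)$.
3. She sets $Y_i^{t+1}(f)=Y_i^t(f)+\eta_t\tilde y_i^t(f)$ for every $f$.

We call $s_t=\sum_{l<t}\eta_l\le t$ the *time* of round $t$, and we write $q_i^t(f)=\sum_{a\ni f}\omega_i^t(a)$. For any score vector $Y$, exchanging $f$ and $f'$ gives
$$\mathbb P(f\in a,\ f'\notin a)=e^{Y(f)-Y(f')}\,\mathbb P(f'\in a,\ f\notin a).\tag{1}$$
Differentiating gives
$$\frac{\partial q(f)}{\partial Y(f')}=\operatorname{Cov}\big(\mathbb I\{f\in a\},\mathbb I\{f'\in a\}\big),\qquad \Big|\frac{\partial q(f)}{\partial Y(f')}\Big|\le q(f)(1-q(f))\le\frac14.\tag{2}$$

## 5 Theoretical Results

### 5.1 A game with eight facilities

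Let $n=2N$ and $\delta=\epsilon^{1/3}$. The game $\mathcal G(n,\epsilon)$ has $k=4$ and the following facilities.

| Facility | Reward at load $x$ | Offsets |
|---|---|---|
| *fast*: $0$ | $\frac12+\delta\,(N+\frac12-x)$ | $e_0=0$ |
| *slow*: $g=1,2,3$ | $\frac12+\delta^2(N-x)+e_g\delta^3$ | $(e_1,e_2,e_3)=(-1,0,1)$ |
| *flat*: $h=4,5,6,7$ | $\frac12+e_h\delta^3$ | $(e_4,\dots,e_7)=(3,2,-2,-3)$ |

Facilities $0,\dots,3$ are called *congestible*. Throughout, $n\ge n_0$ is even and $0<\epsilon\le n^{-C}$, where $n_0$ and $C$ are sufficiently large absolute constants. The rewards then lie in $[0,1]$, and the game has gap $\epsilon$. Put
$$T=\lfloor\epsilon^{-n/30}\rfloor,\qquad\Lambda=n\ln(1/\delta).$$
Then $\ln T\le\Lambda/10$, and the choice of constants ensures $n\le\Lambda\le\delta^{-1/1000}$.

**Lemma 5.1.** In a pure equilibrium, each slow facility has load $N-1$ or $N$. Moreover, there cannot be both a player using all three slow facilities and a player using none of them.

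*Proof.* A user of a congestible facility misses some flat facility, and a non-user holds one. If a slow facility has load above $N$, a user gains by exchanging it for a flat one. If its load is below $N-1$, a non-user gains by the reverse exchange.

A player using all slow facilities misses facility 4 or 5. A player using none holds facility 6 or 7. If facility 1 has load $N$, the first player gains by leaving it. If it has load $N-1$, the second gains by joining it. ∎

### 5.2 Exponential burn-in

We begin with expected feedback. From the exactly uniform start, all policies remain equal. No pure equilibrium is symmetric, so the burn-in is infinite. Separating the players by a perturbation still leaves it exponential.

**Theorem 5.1.** Run Algorithm 1 in $\mathcal G(n,\epsilon)$ with expected feedback and any rates $\eta_t\in(0,1]$. Let the initial scores be zero except on facility 0, where $|Y_i^1(0)|\le1$ and $|Y_i^1(0)-Y_j^1(0)|\ge1/T$ for $i\ne j$. Then $\omega^t$ is far from pure equilibrium for every $t\le\epsilon^{-n/30}$.

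Our main result needs no perturbation.

**Theorem 5.2.** Run Algorithm 1 in $\mathcal G(n,\epsilon)$ with realized feedback from the uniform start. Let $\eta_t\in(0,1]$ be nonincreasing, with $t\eta_t$ nondecreasing. Then, with probability at least $1-\Lambda^{-2}\ge1-n^{-2}$, the policy $\omega^t$ is far from pure equilibrium for every $t\le\epsilon^{-n/30}$.

For $\epsilon=n^{-C}$, the burn-in is $n^{\Omega(n)}$. Each player has only 70 actions, and best responses need at most $32n^2$ steps by Fact 3.1.

**Remark 5.1.** Theorem 5.2 covers $\eta_t=\beta t^{-\alpha}$ for all $\beta\in(0,1]$ and $\alpha\in[0,1]$. The game does not depend on these parameters, so they may be tuned to the game. Restarting with the doubling trick does not help either. At most $\Lambda$ runs begin by round $T$, and a union bound applies.

**Technical highlight of Theorem 5.2.** The three reward scales produce three stages.

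1. On the time scale $\delta^{-1}$, sampling noise divides the players into $N$ *winners*, who keep facility 0, and $N$ *losers*, who abandon it.
2. On the time scale $\delta^{-2}$, the losers use each slow facility more often, because they have one more place to fill. Use is self-reinforcing, so the losers take all three. They now hold three congestible facilities each, while the winners hold one. Lemma 5.1 forbids this imbalance.
3. From time $\delta^{-3}$ on, a loser would like to leave a slow facility at load $N$, and a winner would like to join it at load $N-1$. Each move removes the incentive for the next move of the same kind. While one class repays its score deficit at rate about $\delta^3$, the other builds a deficit at rate $\delta^2$. Each move therefore multiplies the elapsed time by about $1/\delta$.

### 5.3 Freezing of the slow facilities

We drop the common term $s_t/2$ from all scores, which leaves the policies unchanged, and write
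$$Y_i^t(f)=Z_i^t(f)+e_f\delta^3s_t.$$
For flat facilities, $Z=0$. For congestible ones,
$$Z_i^{t+1}(f)=Z_i^t(f)+\eta_t\gamma_f\Big(b_f-\sum_{j\ne i}X_j^t(f)\Big).\tag{3}$$
Here $(\gamma_0,b_0)=(\delta,N-\frac12)$, and $(\gamma_g,b_g)=(\delta^2,N-1)$ for slow $g$. The input $X_j^t(f)$ is $\mathbb I\{f\in a_j^t\}$ under realized feedback and $q_j^t(f)$ under expected feedback. By (3), the difference $Z_i(f)-Z_j(f)$ changes by $\eta_t\gamma_f(X_i^t(f)-X_j^t(f))$ in round $t$.

Scores outside a slowly widening band determine the actions. Let $W_t=\Lambda+1+4\delta^3s_t$.

**Lemma 5.2.** The following holds surely under expected feedback, and with probability at least $1-e^{-\Lambda/2}$ under realized feedback. There is a solution $(\hat Z,\hat X)$ of (3) with $\hat Z^1=Z^1$ and $\hat X\in[0,1]$ such that, for all $t\le T$, all $i$ and all congestible $f$:

- $|\hat Z_i^t(f)-Z_i^t(f)|\le1$;
- if $\hat Z_i^t(f)>W_t$, then $\hat X_i^t(f)=1$ and $q_i^t(f)\ge1-4e^{-\Lambda}$;
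- if $\hat Z_i^t(f)<-W_t$, then $\hat X_i^t(f)=0$ and $q_i^t(f)\le4e^{-\Lambda}$.

*Proof.* If $Z_i^t(f)>W_t-1$, the score of $f$ exceeds every flat score by $\Lambda$. An action missing $f$ contains a flat facility, so (1) gives $1-q_i^t(f)\le4e^{-\Lambda}$. Likewise, $Z_i^t(f)<1-W_t$ gives $q_i^t(f)\le4e^{-\Lambda}$.

Set $\hat X$ to 1 and 0 in these two cases and to $X$ otherwise, and define $\hat Z$ by (3). Under expected feedback, $|\hat Z-Z|\le4nTe^{-\Lambda}\le1$. Under realized feedback, $\hat X=X$ up to round $T$, except with probability $16nTe^{-\Lambda}\le e^{-\Lambda/2}$. ∎

We will use the next observation several times.

**Lemma 5.3 (Barrier).** Let $z_1^t,\dots,z_n^t$ change by at most $h$ per round. Let $c_t$ be nondecreasing, with $z_i^1\le c_1+h$ for all $i$. Suppose that whenever $m$ of the numbers exceed $c_t$, none of those $m$ increases in round $t$. Then, in every round, fewer than $m$ of them exceed $c_t+h$.

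*Proof.* Suppose the claim first fails in round $t+1$. The $m$ numbers involved exceeded $c_t$ in round $t$, so they did not increase. Hence they already exceeded $c_t+h$, a contradiction. ∎

**Technical challenge.** Many players can be inside the band at once. Their behavior there is random, and it is coupled across facilities by the constraint $|a|=4$. To avoid tracking it for exponentially many rounds, the next lemma allows arbitrary behavior inside the band.

Given scores $z_1,\dots,z_n$, call a set $U$ of players a *$G$-core* if one of the following holds:

- $|U|=N$ and $z_j\le-G$ for all $j\notin U$;
- $|U|=N-1$ and $z_i\ge G$ for all $i\in U$.

**Lemma 5.4 (Freezing).** Let $1\le N\le n$ be arbitrary and let $0<\gamma\le1/n$. Suppose that $z^1=0$ and
$$z_i^{t+1}=z_i^t+\eta_t\gamma\Big(N-1-\sum_{j\ne i}x_j^t\Big),\qquad x_j^t\in[0,1],$$
where $x_i^t=1$ if $z_i^t>W_t$ and $x_i^t=0$ if $z_i^t<-W_t$. Let $U$ be a $G$-core in round $t$, and let $t'\ge t$ satisfy $W_{t'}+1\le G/4$. Then:

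1. $U$ is a $G/2$-core in all rounds from $t$ to $t'$.
2. In round $t'$ there is a $G'$-core $U'$ with $|U\triangle U'|\le1$, where $G'=\big(\gamma(s_{t'}-s_t)-G\big)/4$.

*Proof.* Put $w=G/4$. If $N$ scores are above the band, none of them increases. If $n-N+1$ scores are below it, none of them decreases. By Lemma 5.3, the $N$-th largest score lies in $[-w,w]$ up to round $t'$.

The substitution $(z,x,N,U)\mapsto(-z,1-x,n-N+1,U^c)$ preserves the hypotheses and exchanges the two kinds of core. We may therefore assume $|U|=N$. In round $t$, all members of $U$ then have score at least $-w$, so they lead all other players by at least $3w$.

These leads cannot decrease while the players outside $U$ have $x_j=0$. As long as the leads last, the lowest score in $U$ is the $N$-th largest, and so is at most $w$. The outside scores are then at most $-2w$, which forces $x_j=0$ again. Induction proves the first claim.

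Let $d_l=\sum_{i\in U}(1-x_i^l)$. In round $l$, in units of $\eta_l\gamma$, an outside score changes by $d_l-1$, and the score of $i\in U$ changes by $d_l-(1-x_i^l)$. Thus any two members of $U$ together gain at least $d_l$.

Put $\ell=s_{t'}-s_t$. If $\sum_{t\le l<t'}\eta_ld_l\le\ell/2$, every outside score falls by at least $\gamma\ell/2$, and we take $U'=U$. Otherwise all members of $U$ but at most one gain at least $\gamma\ell/4$. We take $N-1$ such members as $U'$. Their scores are at least $\gamma\ell/4-w=G'$. ∎

The first two stages supply the initial cores. Put
$$S_0=\Lambda^{10}/\delta,\qquad S_1=\Lambda^{10}/\delta^2.$$

**Lemma 5.5 (Sorting).** Suppose $s_T>S_1$, and let $\tau_0$ be the last round with time at most $S_1$. The following holds surely in the setting of Theorem 5.1, and with probability at least $1-\Lambda^{-2}$ in that of Theorem 5.2. The conclusion of Lemma 5.2 holds, and there is a single set $\mathcal L$ of $N$ players such that, for each slow $g$, the scores $\hat Z^{\tau_0}(g)$ have a $\Lambda^7$-core contained in $\mathcal L$.

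The proof is in the appendix.

*Proof of Theorems 5.1 and 5.2.* Fix a round $t\le T$ and a pure equilibrium $a^*$. Let $B=\{i:\omega_i^t(a_i^*)\le1/2\}$. We show that $|B|\ge n/40$.

First suppose $s_t\le S_1$. Actions that differ only in their flat facilities have probabilities within a factor $e^{10\delta^3S_1}\le2$. If $a_i^*$ contains one, two or three flat facilities, there are at least three other such actions, so $i\in B$. Every remaining player uses either all slow facilities or none. By Lemma 5.1 only one of these kinds occurs, and it has at most $N+1$ members. Hence $|B|\ge N-1$.

Now suppose $s_t>S_1$, and work on the event of Lemma 5.5. Put $\lambda=1/(200\delta)$ and $G_m=\Lambda^7\lambda^m$. Let $\tau_{m+1}$ be the last round $l\le T$ with $W_l+1\le G_m/4$. For every $m\ge0$ we have $W_{\tau_m}+1\le G_m/16$. So if $\tau_{m+1}<T$, then
$$4\delta^3(s_{\tau_{m+1}}-s_{\tau_m})\ge G_m/8,\qquad\text{and hence}\qquad\frac{\delta^2(s_{\tau_{m+1}}-s_{\tau_m})-G_m}{4}\ge G_{m+1}.$$
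By Lemma 5.4, a $G_m$-core of $\hat Z(g)$ in round $\tau_m$ remains a $G_m/2$-core through round $\tau_{m+1}$. If $\tau_{m+1}<T$, changing at most one player then gives a $G_{m+1}$-core.

If $\tau_{m+1}<T$, we also have $G_m/4<W_T+1$, so $\lambda^m\le T$ and $m\le n/9$. Consequently, in round $t$, each slow $g$ has a core $U_g$ of level greater than $W_t$ with
$$|U_g\triangle\mathcal L|\le n/9+2.$$

Let $U_g^*$ be the set of users of $g$ in $a^*$. By Lemma 5.2, $U_g^*\setminus U_g\subseteq B$ for a core of the first kind, and $U_g\setminus U_g^*\subseteq B$ for a core of the second kind. Both $U_g$ and $U_g^*$ have size $N-1$ or $N$, so $|U_g\triangle U_g^*|\le2|B|+1$. If $|B|<n/40$, then
$$\sum_{g=1}^3|U_g^*\triangle\mathcal L|<3\Big(\frac n{20}+\frac n9+3\Big)<N.$$
Thus in $a^*$ some member of $\mathcal L$ uses all three slow facilities, and some player outside $\mathcal L$ uses none. This contradicts Lemma 5.1. ∎

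## 6 Conclusion

The fast local convergence of CongestEXP can be preceded by a burn-in of $\epsilon^{-\Omega(n)}$ rounds. This happens with high probability from the uniform start, in symmetric affine games with eight facilities. Tuning a constant or polynomially decaying learning rate does not prevent it.

We have not optimized the constants, and we do not prove a matching upper bound. The theorems concern pure equilibria and do not exclude visits to mixed ones. It remains open whether the burn-in is polynomial for $k=1$ or for a fixed number of players. The semi-bandit version is also open, since its importance-weighted scores do not satisfy (3).

# Appendix

## A Preliminary estimates

Throughout the appendix, $s_T>S_1$. The *window* of facility 0 consists of the rounds with $s_t\le S_0$. The window of a slow facility consists of those with $s_t\le S_1$.

**Noise.** For $S\in\{S_0,S_1\}$, put $\sigma_S^2=\sum_{t:\,s_{t+1}\le S}\eta_t^2\le S$. Let $\mathcal E$ be the event that
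$$\Big|\sum_{l<t}\eta_l\big(X_i^l(f)-q_i^l(f)\big)\Big|\le\frac{\sigma_S\Lambda}2$$
for both values of $S$, all $i$, all congestible $f$ and all $t$ with $s_t\le S$. The maximal Azuma–Hoeffding inequality gives $\mathbb P(\mathcal E^c)\le16ne^{-\Lambda^2/8}$. Under expected feedback, $\mathcal E$ always holds. All pathwise estimates below are made on $\mathcal E$.

Let $\bar Z$ solve (3) with $\bar Z^1=Z^1$ and with $q$ in place of $X$. Put $\nu=\delta^{1/3}$. Since $\Lambda\le\delta^{-1/1000}$, each of the following is at most $\nu/100$ in absolute value:

- a one-round change of $Z$, $\bar Z$ or $\hat Z$;
- $\bar Z_i^t(f)-Z_i^t(f)$ in the window of $f$, which is at most $n\delta^{1/2}\Lambda^6$;
- the terms $e_f\delta^3s_t$ for $s_t\le S_1$;
- the slow scores $Z_i^t(g)$ and $\bar Z_i^t(g)$ for $s_t\le S_0$, which are at most $n\delta\Lambda^{10}$.

**Odds.** Fix a congestible $f$, and condition on which of the other congestible facilities a player uses. Suppose she uses $m\le3$ of them. Ignoring the terms $e_{f'}\delta^3s_t$, her odds of using $f$ are $e^{Z(f)}\binom4{3-m}/\binom4{4-m}$. The ratio of binomial coefficients lies in $[1/4,4]$. Hence, for $s_t\le S_1$ and arbitrary values of the congestible scores $Z$,
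$$\Big|\ln\frac{q(f)}{1-q(f)}-Z(f)\Big|\le2.\tag{4}$$

**Lemma A.1.** Let $L=\ln n+4$. The following hold in the window of a congestible facility $f$.

1. At most $N$ players have $Z_i^t(f)>L$. The number with $Z_i^t(f)<-L$ is at most $N$ if $f=0$, and at most $N+1$ if $f$ is slow.
2. Suppose that in round $t$ a set $I$ of $N$ players satisfies $Z_i^t(f)-Z_j^t(f)\ge7$ for all $i\in I$ and $j\notin I$. Then in every later round $t'$,
$$Z_i^{t'}(f)-Z_j^{t'}(f)\ge\tfrac12\gamma_f\Lambda^{-2}(s_{t'}-s_t)$$
for all $j\notin I$ and all $i\in I$, apart from at most one $i$ if $f$ is slow.

*Proof.* If $N+1$ players have $\bar Z>\ln n+3$, then by (4) each has $q\ge1-1/n$. For each of them, $\sum_{j\ne i}q_j\ge N-\frac12\ge b_f$, so her $\bar Z$ does not increase.

If $m$ players have $\bar Z<-\ln n-3$, then for each of them $\sum_{j\ne i}q_j\le n-m+(m-1)/n$. This is at most $b_f$ when $f=0$ and $m=N+1$, and when $f$ is slow and $m=N+2$. Lemma 5.3 now gives the first claim.

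For the second claim, a lead of 6 in $Z$ implies $q_i\ge q_j$ by (4). By induction, the differences $\bar Z_i-\bar Z_j$ never decrease, and the leads in $Z$ stay above 6. By the first claim, every $j\notin I$ then has $Z_j\le L$. Also, every $i\in I$ has $Z_i\ge-L$, with at most one exception per round if $f$ is slow.

For a non-exceptional $i$, the interval between the log-odds of $j$ and $i$ has length at least 2 and meets $[-L-2,L+2]$. It therefore contains a unit interval inside $[-L-3,L+3]$. This gives $q_i-q_j\ge e^{-L-3}/4\ge\Lambda^{-2}$. At most one player is exceptional for more than half of the elapsed time. Summing the increments of $\bar Z_i-\bar Z_j$ finishes the proof. ∎

**Comparing two players.** Fix $i\ne j$. For $s_t\le S_0$, define
$$D_t=Z_i^t(0)-Z_j^t(0),\qquad D_t^*=\max_{l\le t}|D_l|,\qquad E_t=\max_{l\le t}\max_{g\text{ slow}}|Z_i^l(g)-Z_j^l(g)|,$$
and let $\bar D_t=\bar Z_i^t(0)-\bar Z_j^t(0)$. Write $\sigma=\sigma_{S_0}$. Put $\rho=\delta\sigma\Lambda$ under realized feedback and $\rho=0$ under expected feedback. Then $|\bar D_t-D_t|\le\rho$.

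Integrate (2) along the segment between the two players' score vectors. Let $V_t\le1/4$ be the average of $q(0)(1-q(0))$ on this segment. We obtain
$$\big|q_i^t(0)-q_j^t(0)-V_tD_t\big|\le3V_tE_t\tag{5}$$
and $|q_i^t(g)-q_j^t(g)|\le(|D_t|+3E_t)/4$. The latter bound yields $E_t\le\delta\rho+\delta^2S_0(D_t^*+3E_t)/4$, and therefore
$$E_t\le\delta\Lambda^{10}(\rho+D_t^*).\tag{6}$$

## B Breaking the symmetry

**Lemma B.1.** There is a round $t_1$ with $s_{t_1}\le\Lambda/\delta$ in which every pair of players satisfies
$$|D_{t_1}|\ge\max\{10\rho,\ \delta/T\},\qquad D_{t_1}^*\le\Lambda^{32}|D_{t_1}|.\tag{7}$$
This holds surely in the setting of Theorem 5.1. In the setting of Theorem 5.2, it holds on $\mathcal E$ outside an event of probability at most $18n^2\Lambda^{-4}$.

*Proof.* For Theorem 5.1, take $t_1=1$. For Theorem 5.2, let $t_1$ be the first round with time at least $64\ln\Lambda/\delta$.

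*Linearization.* By (5) and (6),
$$\rho+D_t^*\le2\rho+\frac\delta2\sum_{l<t}\eta_l(\rho+D_l^*).$$
Grönwall's inequality gives
$$\rho+D_{t_1}^*\le3\rho\Lambda^{32}\le\nu.\tag{8}$$

If $\bar Z_i^t(0)>\nu/2$, then facility 0 has player $i$'s largest score. The eight marginals sum to 4, so (1) gives $q_i^t(0)\ge1/2$. If this holds for all players, no $\bar Z_i(0)$ increases, because $b_0=(n-1)/2$. Lemma 5.3 thus gives $\min_iZ_i^t(0)\le\nu$. In the same way, $\max_iZ_i^t(0)\ge-\nu$.

Together with (8), this shows $|Z_i^t(0)|\le2\nu$ for all $i$ and all $t\le t_1$. By (2), $|q_i^t(0)-\frac12|\le\nu$ and $|V_t-\frac14|\le\nu$. Writing $\xi_i^t=X_i^t(0)-q_i^t(0)$, we get from (5), (6) and (8) that
$$D_{t+1}=(1+\eta_t\delta/4)D_t+\eta_t\delta\,(\xi_i^t-\xi_j^t+R_t),\qquad|R_t|\le6\nu\rho\Lambda^{32}.$$
Let $\Pi_t=\prod_{l<t}(1+\eta_l\delta/4)$ and $w_t=\eta_t/\Pi_{t+1}$. The weights $w_t$ are nonincreasing, and $\sum_tw_t\le4/\delta$ by telescoping. Also $\Pi_{t_1}\ge\Lambda^{16}/2$. Solving the recursion gives
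$$\Big|\frac{D_{t_1}}{\delta\Pi_{t_1}}-\sum_{t<t_1}w_t(\xi_i^t-\xi_j^t)\Big|\le24\nu\sigma\Lambda^{33}\le\sigma\Lambda^{-14}.\tag{9}$$

*Replacement by independent signs.* Generate $X_i^t(0)$ as $\mathbb I\{u_i^t\le q_i^t(0)\}$, with independent uniform variables $u_i^t$, and draw the rest of the action conditionally. Put
$$\zeta_i^t=\mathbb I\{u_i^t\le\tfrac12\}-\tfrac12,\qquad\chi_i^t=(\xi_i^t-\zeta_i^t)\,\mathbb I\{|q_i^t(0)-\tfrac12|\le\nu\}.$$
The $\chi_i^t$ are martingale differences with conditional variance at most $\nu$. By Chebyshev's inequality, except with probability $n\nu\Lambda^{28}$,
$$\Big|\sum_{t<t_1}w_t\chi_i^t\Big|\le\sigma\Lambda^{-14}\quad\text{for all }i.\tag{10}$$
On $\mathcal E$, we have $\chi_i^t=\xi_i^t-\zeta_i^t$ for all $t<t_1$.

*Anti-concentration.* Let $t_0$ be the last round with $s_{t_0+1}\le1/\delta$. Then $1/\delta-1\le t_0<t_1$. Let $K'$ maximize $t\eta_t^2$ over $t\le t_0$. Since the rates are nonincreasing,
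$$\sigma^2\le\sum_{t\le t_0}\eta_t^2+\eta_{t_0}S_0\le2\Lambda^{10}\sum_{t\le t_0}\eta_t^2\le2\Lambda^{10}(1+\ln T)K'\eta_{K'}^2\le\Lambda^{11}K'\eta_{K'}^2.$$
Put $K=\max\{K',\lceil\Lambda^8\rceil\}\le t_0$. Since $t\eta_t$ is nondecreasing, $K\eta_K^2\ge\Lambda^{-9}K'\eta_{K'}^2$. As $\Pi_{K+1}\le2$, it follows that $w_K\sqrt K\ge\sigma\Lambda^{-10}/2$.

We use the Littlewood–Offord inequality of Erdős (1945): a sum of $K$ independent uniform signs, with coefficients at least $c$ in absolute value, lies in any given open interval of length $2c$ with probability at most $\binom K{\lfloor K/2\rfloor}2^{-K}\le K^{-1/2}$. Apply it to $\zeta_i^1,\dots,\zeta_i^K$ with $c=w_K/2$, conditioning on the other $\zeta$'s. This gives
$$\mathbb P\Big(\Big|\sum_{t<t_1}w_t(\zeta_i^t-\zeta_j^t)\Big|\le4\sigma\Lambda^{-14}\Big)\le\frac1{\sqrt K}\Big(1+\frac{16\sigma\Lambda^{-14}}{w_K}\Big)\le33\Lambda^{-4}.$$

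Exclude this event for every pair, together with the failure of (10). The total probability is at most $18n^2\Lambda^{-4}$. Then (9) and (10) give
$$|D_{t_1}|\ge\delta\Pi_{t_1}\sigma\Lambda^{-14}\ge\rho\Lambda/2\ge10\rho.$$
Finally, $\rho\ge\delta\eta_1\ge\delta/T$, because $T\eta_1\ge s_T\ge1$. With (8), this proves (7). ∎

## C Proof of Lemma 5.5

We work on $\mathcal E$ and on the events of Lemmas 5.2 and B.1. Under realized feedback, the total failure probability is at most
$$16ne^{-\Lambda^2/8}+e^{-\Lambda/2}+18n^2\Lambda^{-4}\le\Lambda^{-2}.$$
The rest of the proof is deterministic.

**Step 1: a lead opens on the fast facility.** Fix a pair of players, ordered so that $D_{t_1}>0$. By (7), $\bar D_{t_1}\ge0.9D_{t_1}\ge9\rho$. Suppose that $\bar D$ has not decreased between rounds $t_1$ and $t$, where $s_t\le S_0$. Then (7) gives $\rho+D_t^*\le3\Lambda^{32}\bar D_t$, and (6) gives $E_t\le\bar D_t/12$. Thus $D_t-3E_t\ge\bar D_t/2$, and (5) yields
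$$\bar D_{t+1}\ge(1+\eta_t\delta V_t/2)\,\bar D_t.$$
By induction, this inequality holds from $t_1$ to the end of the window.

Call such a round *close* for the pair if $|D_t|<7$ and both players have $|Z^t(0)|\le L+7$. In a close round, (4) gives $V_t\ge e^{-L-9}/4\ge\Lambda^{-2}$. So $\ln\bar D$ increases by at least $\eta_t\delta\Lambda^{-2}/4$. Now $\bar D_{t_1}\ge0.9\delta/T$, while $\bar D\le8$ immediately after any close round. Since $\ln(9T/\delta)\le\Lambda$, the close rounds of one pair take total time at most $4\Lambda^3/\delta$.

If the $N$-th and $(N+1)$-th largest values of $Z^t(0)$ differ by less than 7, then by Lemma A.1(1) the round is close for those two players. Summing over pairs, we find that by time $3\Lambda^5/\delta$ some $N$ players lead all others by at least 7. Call them the *winners*, and let $\mathcal L$ be the set of the remaining *losers*.

**Step 2: the fast facility is settled.** Let $z_+$ be the smallest value of $\hat Z(0)$ among the winners, and $z_-$ the largest among the losers. By Lemma A.1, from time $\Lambda^6/\delta$ to time $S_0$ we have
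$$z_+-z_-\ge5\Lambda,\qquad z_+\ge-\Lambda,\qquad z_-\le\Lambda.$$
In this period, $W_t\le2\Lambda$.

If $z_+\le2\Lambda$, all losers have $\hat X(0)=0$, so $z_+$ rises by at least $\eta_t\delta/2$. In the first round with $z_+>2\Lambda$, the lead of $5\Lambda$ forces $z_-<-2\Lambda$. The case $z_-\ge-2\Lambda$ is symmetric. Hence there is a round $t_2$ with $s_{t_2}\le S_0$ in which both $z_+$ and $-z_-$ exceed $W_{t_2}$.

From then on, both increase by $\eta_t\delta/2$ per round, which is faster than $W_t$. By Lemma 5.2, $q_i^t(0)$ stays within $4e^{-\Lambda}$ of 1 for winners and of 0 for losers.

**Step 3: the slow scores reduce to two numbers.** Give facilities $1,\dots,7$ the scores $(z_1,z_2,z_3,0,0,0,0)$. Let $Q_g^+(z)$ be the marginal of $g$ under exponential weights on their 4-subsets, and let $Q_g^-(z)$ be the marginal for 3-subsets. Write $z_i^t=(\bar Z_i^t(g))_{g=1}^3$. For $t\ge t_2$ with $s_t\le S_1$, Step 2 and (2) show that $q_i^t(g)$ is within $\nu/2$ of $Q_g^+(z_i^t)$ for a loser, and of $Q_g^-(z_i^t)$ for a winner.

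Put $p^\pm(x)=Q_1^\pm(x,x,x)$. These are one third of the mean of $m\in\{0,1,2,3\}$ under the respective weights
$$\binom3m\binom4{4-m}e^{mx}\qquad\text{and}\qquad\binom3m\binom4{3-m}e^{mx}.$$
Both functions increase with $x$. The ratio of the two weights is $(m+1)/(4-m)$, which increases strictly with $m$, so $p^+>p^-$. Define the absolute constants
$$c_0=\min_{|x|\le13}\big(p^+(x)-p^-(x)\big)>0,\qquad\Theta=20/c_0.$$
Consider the rounds with $0\le\delta^2(s_t-s_{t_2})\le\Theta$. We claim that in these rounds:

- (a) $\|z_i^t-z_j^t\|_\infty=O(\nu)$ for players $i,j$ of the same class;
- (b) $|\bar Z_i^t(g)-\bar Z_i^t(g')|=O(\nu)$ for every player $i$ and all slow $g,g'$.

For (a), the norm is at most $\nu$ in round $t_2$. By (2), it increases by at most $\eta_t\delta^2(\|z_i^t-z_j^t\|_\infty+\nu)$ per round. Grönwall's inequality bounds it by $2\nu e^\Theta$.

For (b), let $d_i=\bar Z_i(g)-\bar Z_i(g')$. Its increment is $-\eta_t\delta^2\sum_{j\ne i}(q_j(g)-q_j(g'))$. If all $d_j$ exceed $\nu/2$, then by (1) none increases. Lemma 5.3 gives $\min_id_i\le\nu$, and in the same way $\max_id_i\ge-\nu$. So with $H=\max_id_i-\min_id_i$, every $|d_i|$ is at most $H+\nu$.

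By (1), $|q_i(g)-q_i(g')|\le|d_i|+\nu$. The increment of $d_i-d_j$ involves only the marginals of players $i$ and $j$. Hence $H$ increases by at most $2\eta_t\delta^2(H+2\nu)$ per round. Since $H\le\nu$ in round $t_2$, we get $H\le3\nu e^{2\Theta}$, which proves (b).

**Step 4: the losers take all three slow facilities.** Let $u$ and $v$ be the values of $\bar Z(1)$ for one fixed loser and one fixed winner. By Step 3, all slow scores of losers are $u+O(\nu)$, and all slow scores of winners are $v+O(\nu)$.

If all players have $\bar Z(1)>3$, then (4) gives $q(1)>0.7$ for all of them, and these scores decrease. If all have $\bar Z(1)<-3$, then $q(1)<0.3$, and the scores increase. By Lemma 5.3, $\min_i\bar Z_i(1)\le4$ and $\max_i\bar Z_i(1)\ge-4$.

Therefore $|u|,|v|\le13$ as long as $-\nu\le u-v\le8$, a condition that holds in round $t_2$. While it holds, the increment of $u-v$ is
$$\eta_t\delta^2\big(p^+(u)-p^-(v)+O(\nu)\big)\ge\eta_t\delta^2c_0/2.$$
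So $u-v$ exceeds 8 before time $s_{t_2}+\Theta/\delta^2\le S_1/3$. In that round, every loser leads every winner by at least 7 on each slow facility.

Apply Lemma A.1(2) from that round to $\tau_0$, a period of length at least $S_1/2$. For each slow $g$, at least $N-1$ losers then lead every winner by $\Lambda^8/4$ in $Z(g)$, and hence by at least $2\Lambda^7$ in $\hat Z(g)$. If every winner has $\hat Z^{\tau_0}(g)\le-\Lambda^7$, then $\mathcal L$ is a $\Lambda^7$-core. Otherwise those $N-1$ losers have $\hat Z^{\tau_0}(g)\ge\Lambda^7$, and they form a $\Lambda^7$-core contained in $\mathcal L$. ∎
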